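\documentclass[letterpaper,11pt]{amsart}
\title{Complete Characterizations of Gaussian Conditional Independence Need Exponentially Many Premises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\begin{abstract}
For each $n \geq 5$ we give $2^{n-3}+n-2$ conditional independence statements on $n$ Gaussian random variables which imply a marginal independence, although no proper subset of them implies any statement outside itself. The number of statements is optimal up to a factor of $8$. We also show that rules with exponentially many premises remain necessary when conclusions are allowed to be disjunctions. The proofs use paths in covariance graphs and generic bases of subspaces.
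\end{abstract}

\maketitle

\section{Introduction}

How many conditional independence (CI) statements must be considered at once in order to find everything that follows from them? Studen\'y \cite{Studeny1992} proved that there is no bound for discrete random variables. Sullivant \cite{Sullivant2009} proved the same for regular Gaussians, that is, Gaussians with positive definite covariance matrix. He showed that the $n$ statements $X_i \ind X_{i+1} | X_{i+2}$, with indices modulo $n \geq 4$, imply $X_1 \ind X_2$, and that none of them can be omitted. Independently, \v{S}ime\v{c}ek \cite{Simecek2006} ruled out a characterization by finitely many forbidden minors.

More has since been learned about Gaussian inference. Ln\v{e}ni\v{c}ka and Mat\'u\v{s} \cite{Lnenicka2007} settled the case of four variables. Boege showed that all valid rules with two elementary premises follow from the gaussoid axioms \cite{Boege2022}, and that deciding validity is complete for the universal theory of the reals \cite{BoegeThesis}. These results leave open how fast the number of premises must grow with $n$, and we know of no earlier superpolynomial lower bound.

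We replace the $n$ premises in Sullivant's theorem by a constant multiple of $2^n$, which is the largest possible order of magnitude. We also obtain a stronger form of minimality. Throughout, all implications refer to regular Gaussians, and $[m] = \{1,\ldots,m\}$.

\begin{thm}\label{thm:main}
Let $n = m+3 \geq 5$. On the variables $Y, X_0, \ldots, X_{m+1}$, let $\cm$ consist of the $2^{n-3}+n-2$ statements
\begin{gather*}
X_0 \ind X_{m+1} | X_K \quad (K \subseteq [m]), \\
Y \ind X_1 | X_0, \qquad Y \ind X_k | X_{k+1} \quad (k \in [m]).
\end{gather*}
\begin{enumerate}
\item $\cm$ implies $Y \ind X_1$, and it implies no other CI statement outside $\cm$.
\item A proper subset of $\cm$ implies no CI statement other than its own members.
\item Every set of CI statements on $n$ variables is implied by at most $2^n-n-1$ of its members.
\end{enumerate}
\end{thm}

In a derivation of $Y \ind X_1$ from $\cm$, the first step that produces a new statement must therefore use all of $\cm$. Hence every list of valid implications from which all others can be deduced contains this one.

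Gaussians also obey rules that split into cases. For example, $X_1 \ind X_2$ and $X_1 \ind X_2 | X_3$ imply that $X_1 \ind X_3$ or $X_2 \ind X_3$. One might hope to manage with few premises by admitting such rules, so we treat them as well. A \emph{rule} with $k$ premises is a formula
$$ s_1 \wedge \cdots \wedge s_k \ \Longrightarrow \ t_1 \vee \cdots \vee t_l $$
in CI statements. A set of statements \emph{obeys} the rule if it contains some $t_j$ or omits some $s_i$. Write $[\![\Sigma]\!]$ for the set of statements that hold when the covariance matrix is $\Sigma$. A rule is \emph{valid} if every $[\![\Sigma]\!]$ obeys it. A list of valid rules on $n$ variables is a \emph{complete characterization} if the sets $[\![\Sigma]\!]$ are the only sets that obey all of them.

\begin{thm}\label{thm:disj}
For $n \geq 20$, every complete characterization on $n$ variables contains a rule with at least $2^{\lfloor (n-14)/3 \rfloor}$ premises. There is a complete characterization in which every rule has at most $2^n-n-1$ premises.
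\end{thm}

In the language of \cite{Boege2022}, the least $k$ for which Gaussian CI structures coincide with their best $k$-antecedental approximation is thus $2^{\Theta(n)}$. We do not determine the constant in this exponent.

The argument has three parts. The statements involving $Y$ propagate a nonzero correlation along the path $0,1,\ldots,m+1$, by the same multiplicative mechanism as in \cite{Sullivant2009}. The remaining statements forbid such a path, yet for each $K$ there is a path that only the conditioning set $K$ detects. Next, two generic models of $\cm$ exclude all unwanted consequences. Finally, for Theorem \ref{thm:disj}, we mix each path with these two models in generic coordinates, which conceals the path from almost every CI statement. For $m=1$, the implication itself is the Gaussian counterpart of a consequence of the conditional inequality of Zhang and Yeung \cite{Zhang1997}.

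\section{The Proof of Theorem \ref{thm:main}}

We name variables by their indices. In a statement $A \ind B | C$ the three sets are disjoint, $A$ and $B$ are nonempty, and the order of $A$ and $B$ is immaterial. The statement is \emph{elementary} if $A$ and $B$ are singletons. The conditional covariance of $i$ and $j$ given $K$ is
$$ \sigma_{ij|K} = \sigma_{ij} - \Sigma_{i,K}\Sigma_{K,K}^{-1}\Sigma_{K,j}, $$
and it satisfies
\begin{equation}\label{eq:rec}
\sigma_{ij|K \cup l} = \sigma_{ij|K} - \sigma_{il|K}\,\sigma_{jl|K}/\sigma_{ll|K}.
\end{equation}
Recall that $i \ind j | K$ holds if and only if $\sigma_{ij|K} = 0$, or equivalently $\det \Sigma_{i \cup K, j \cup K} = 0$. Moreover, $A \ind B | C$ holds if and only if $i \ind j | C$ holds for all $i \in A$ and $j \in B$.

Part (3) of the theorem comes from a standard dimension count in Studen\'y's theory of imsets \cite{Studeny2005}.

\begin{prop}\label{prop:upper}
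Every set of CI statements on $n$ variables is implied by at most $2^n-n-1$ of its members.
\end{prop}

\begin{proof}
Put $h(K) = \log\det\Sigma_{K,K}$ and $h(\emptyset) = 0$. The quantity
$$ h(A \cup C) + h(B \cup C) - h(A \cup B \cup C) - h(C) $$
is twice the conditional mutual information, so it vanishes exactly when $A \ind B | C$. Each statement is thus a linear form on the $2^n$-dimensional space of set functions. These forms annihilate the $(n+1)$-dimensional space of functions $K \mapsto c + \sum_{k \in K} c_k$, so they span a space of dimension at most $2^n-n-1$. From the given statements, choose a subset whose forms are a basis for the span of all their forms.
\end{proof}

From now on $m \geq 2$, $b = m+1$ and $N = \{y,0,1,\ldots,b\}$, where $y$ is the index of $Y$.

\subsection{Paths in covariance graphs}

The \emph{covariance graph} of $\Sigma$ has an edge $ij$ whenever $i \neq j$ and $\sigma_{ij} \neq 0$. A \emph{$K$-path} is a path whose interior vertices all lie in $K$. The following facts about covariance graphs are well known (see \cite{Kauermann1996}), and we include the short proof.

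\begin{lemma}\label{lem:path}
Let $i \neq j$ and $i,j \notin K$.
\begin{enumerate}
\item If the covariance graph has no $K$-path from $i$ to $j$, then $i \ind j | K$.
\item If it has such a path, then $i \ind j | K'$ fails for some $K' \subseteq K$.
\item Let $\Sigma$ be generic among the positive definite matrices with unit diagonal that vanish on the nonedges of a graph $G$. Then $i \ind j | K$ holds if and only if $G$ has no $K$-path from $i$ to $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The components of the graph induced on $K \cup \{i,j\}$ are mutually independent, which gives (1). For (2), take a shortest $K$-path $i,k_1,\ldots,k_t,j$ and let $K' = \{k_1,\ldots,k_t\}$. The path has no chords. So the submatrix with rows $i,k_1,\ldots,k_t$ and columns $k_1,\ldots,k_t,j$ is triangular with nonzero diagonal.

For (3), suppose $G$ has a $K$-path from $i$ to $j$. Put small nonzero entries on the edges of a shortest one, and zeros in all other off-diagonal positions. Then $\sigma_{ij|K} = \sigma_{ij|K'} \neq 0$, so the minor for $i \ind j | K$ does not vanish identically.
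\end{proof}

\begin{lemma}\label{lem:implies}
$\cm$ implies $y \ind 1$.
\end{lemma}

\begin{proof}
Rescale so that all variances are $1$. The statements involving $y$ become
\begin{equation}\label{eq:chain}
\sigma_{y1} = \sigma_{01}\sigma_{y0}, \qquad \sigma_{yk} = \sigma_{k,k+1}\sigma_{y,k+1} \quad (k \in [m]).
\end{equation}
If $\sigma_{y1} \neq 0$, then $\sigma_{01}, \sigma_{12}, \ldots, \sigma_{mb}$ are all nonzero. By Lemma \ref{lem:path}(2), the statement $0 \ind b | K$ then fails for some $K \subseteq [m]$.
\end{proof}

We now show that every premise is needed. The first construction below is a path with colliders at a prescribed set of vertices, as in the theory of $d$-separation \cite{Pearl1988}.

\begin{lemma}\label{lem:omit}
For each $s \in \cm$ there is a positive definite matrix that satisfies $\cm \setminus \{s\}$ and violates both $y \ind 1$ and $s$. When $s$ is $0 \ind b | S$, there is such a matrix $P_S$ that also violates $0 \ind 1 | K$ for all $K \subseteq \{y,b\}$.
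\end{lemma}

\begin{proof}
By Lemma \ref{lem:implies}, a matrix that satisfies $\cm \setminus \{s\}$ and violates $y \ind 1$ also violates $s$.

Let $s$ be $0 \ind b | S$. Take independent standard normal variables $\xi_0,\ldots,\xi_b$, and set $X_0 = \xi_0$ and
$$ X_k = \xi_{j(k)} + \xi_{j(k)+1} + \cdots + \xi_k, \qquad j(k) = \max\{ j \in S \cup \{0\} : j < k\}, $$
for $1 \leq k \leq b$. This is a triangular change of variables, so $X$ is regular. Each $\sigma_{k,k+1}$ is positive, since $X_k$ and $X_{k+1}$ both contain $\xi_k$.

If $k \in S$, then $(X_l)_{l<k}$ and $(X_l)_{l>k}$ involve disjoint sets of the $\xi_j$, so they are independent. If $k \in [m] \setminus S$, then $(X_l)_{l>k}$ is a function of $X_k, \xi_{k+1},\ldots,\xi_b$, so the two groups are independent given $X_k$. Any $K \subseteq [m]$ other than $S$ either omits an element of $S$ or contains an element of $[m] \setminus S$. In both cases $0 \ind b | K$. Note also that $\sigma_{01} = 1$, while $\sigma_{01|b}$ equals $1$ if $S \neq \emptyset$ and $m/(m+2)$ if $S = \emptyset$.

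Now rescale to unit variances and adjoin $y$ with $\sigma_{yy} = 1$ and $\sigma_{yb} = \varepsilon$. Equations \eqref{eq:chain} determine the other $\sigma_{yk}$ as nonzero multiples of $\varepsilon$. For small $\varepsilon \neq 0$ the resulting matrix $P_S$ is positive definite, and $\sigma_{01|K} \neq 0$ for all $K \subseteq \{y,b\}$.

Next let $s$ be $y \ind k | k+1$ with $k \in [m]$, or let $s$ be $y \ind 1 | 0$ and put $k = 0$. On $\{0,\ldots,b\}$ take the tridiagonal matrix with unit diagonal, $\sigma_{k,k+1} = 0$, and $\sigma_{j,j+1} = 1/3$ for $j \neq k$. It satisfies $0 \ind b | K$ for all $K \subseteq [m]$. Set $\sigma_{yy} = 1$.

If $k = 0$, put $\sigma_{y0} = 0$ and $\sigma_{yj} = 3^{j}\varepsilon$ for $j \geq 1$. If $k \geq 1$, put $\sigma_{y0} = 9\varepsilon$, $\sigma_{yj} = 3^j\varepsilon$ for $1 \leq j \leq k$, and $\sigma_{yj} = 0$ for $j > k$. All equations in \eqref{eq:chain} hold except the one for $s$. For small $\varepsilon \neq 0$ the matrix is positive definite and $\sigma_{y1} \neq 0$.
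\end{proof}

\subsection{Two generic models}

It remains to limit the consequences of $\cm$. We use one model in which $b$ is cut off from the path, and one in which $0$ is.

\begin{lemma}\label{lem:QR}
There are positive definite matrices $Q$ and $R$ on $N$, with unit diagonal, such that:
\begin{enumerate}
\item both satisfy $\cm$;
\item an elementary statement that holds for both belongs to $\cm$, or is $y \ind 1$, or is $0 \ind 1 | K$ with $K \subseteq \{y,b\}$;
\item the covariance graph of each has a Hamiltonian path.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the graph whose edges are $y0$, $yb$, and all pairs in $\{0,\ldots,m\}$ except $01$. Let $Q$ be generic for $G$, as in Lemma \ref{lem:path}(3).

To define $R = (r_{ij})$, take as free parameters $r_{y0}$, $r_{yb}$, and the $r_{ij}$ with $1 \leq i < j \leq b$ and $(i,j) \neq (1,2)$. The other off-diagonal entries are
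$$ r_{12} = 0, \qquad r_{0j} = 0 \quad (1 \leq j \leq b), \qquad r_{yk} = r_{k,k+1}r_{y,k+1} \quad (k \in [m]). $$
In particular $r_{y1} = 0$. Choose the parameters generic and small. Then $R$ is positive definite, and a statement fails for $R$ as soon as it fails for one value of the parameters.

Both matrices satisfy \eqref{eq:chain}. Both satisfy $0 \ind b | K$ for $K \subseteq [m]$, because $y$ is the only neighbor of $b$ for $Q$ and the only neighbor of $0$ for $R$. This proves (1). The paths $b,y,0,m,m-1,\ldots,1$ for $Q$ and $0,y,2,3,\ldots,b,1$ for $R$ prove (3).

For (2), we first establish the following claim.

\smallskip
\noindent \emph{If $k \in [m]$ and $y \ind k | K$ holds for $R$, then $K' = K \setminus \{0\}$ equals $\{k+1\}$, or else $k=1$ and $K' = \emptyset$.}
\smallskip

Any other pair $(k,K')$ falls under one of three cases. In each case we give $r_{yb}$ and the listed parameters small nonzero values, and set the remaining parameters to zero. In particular $r_{y0} = 0$, so that $\sigma_{yk|K} = \sigma_{yk|K'}$.
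\begin{itemize}
\item Suppose $k \geq 2$ and all elements of $K'$ are less than $k$. Use $r_{i,i+1}$ for $i \geq k$. The elements of $K'$ are isolated in the covariance graph, so $\sigma_{yk|K'} = r_{yk} \neq 0$.
\item Suppose $l = \max K' \geq k+2$. Use $r_{kl}$, and $r_{i,i+1}$ for $i \geq l$. Then $r_{yk} = 0$ and the elements of $K' \setminus \{l\}$ are isolated, so $\sigma_{yk|K'} = -r_{yl}r_{kl} \neq 0$.
\item Suppose $\max K' = k+1$ and $K'$ contains some $j < k$, so that $k \geq 2$. Use $r_{j,k+1}$, and $r_{i,i+1}$ for $i \geq k$. The elements of $K' \setminus \{j,k+1\}$ are isolated. We have $\sigma_{yk|k+1} = 0$, while
$$\sigma_{yj|k+1} = -r_{y,k+1}r_{j,k+1} \quad \text{and} \quad \sigma_{kj|k+1} = -r_{k,k+1}r_{j,k+1}$$
are nonzero. So $\sigma_{yk|K'} \neq 0$ by \eqref{eq:rec}.
\end{itemize}
This proves the claim.

Now suppose $i \ind j | K$ holds for both matrices. Then $ij$ is a nonedge of $G$, so it is $0b$, $01$, $kb$ or $yk$ with $k \in [m]$. For $0b$, the path $0,y,b$ in $G$ forces $K \subseteq [m]$. For $01$, the paths $0,k,1$ with $2 \leq k \leq m$ force $K \subseteq \{y,b\}$. The pair $kb$ does not occur, as we see by making $r_{kb}$ the only nonzero parameter of $R$.

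For $yk$ with $k \geq 2$, the path $y,0,k$ forces $0 \notin K$, so $K = \{k+1\}$ by the claim. For $y1$, the claim gives $K \subseteq \{0,2\}$, and the path $y,0,2,1$ excludes $K = \{0,2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:implies}, $\cm$ implies $y \ind 1$. The matrix with unit diagonal whose only nonzero off-diagonal entries are $\sigma_{01} = \sigma_{10} = 1/2$ satisfies $\cm$ and violates every $0 \ind 1 | K$. Together with Lemma \ref{lem:QR}, this shows that the elementary consequences of $\cm$ are exactly $\cm \cup \{y \ind 1\}$. A nonelementary consequence would give two consequences $i \ind j | C$ and $i \ind j' | C$ with $j \neq j'$, and $\cm \cup \{y \ind 1\}$ contains no such pair. This proves (1).

If $\cm'$ is a proper subset of $\cm$, its consequences lie in $\cm \cup \{y \ind 1\}$. By Lemma \ref{lem:omit}, they include neither $y \ind 1$ nor any $s \in \cm \setminus \cm'$. This proves (2). Part (3) is Proposition \ref{prop:upper}.
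\end{proof}

\section{The Proof of Theorem \ref{thm:disj}}

We will construct $2^m$ Gaussians such that a statement which holds for one of them fails for at most one of them. The union of their CI structures then obeys all valid rules with fewer than $2^m$ premises; this is the principle behind \cite[Lemma 3.2]{Boege2022}. We then show that the union is not itself Gaussian.

It is convenient to regard a centered regular Gaussian as a linearly independent family of vectors in a Euclidean space, with covariance as the inner product. Write $\pi_U$ for the orthogonal projection onto a subspace $U$. For subspaces, $V \ind V' | U$ means that
\begin{equation}\label{eq:proj}
\langle x,x' \rangle = \langle \pi_U x, \pi_U x' \rangle \qquad \text{for all } x \in V,\ x' \in V'.
\end{equation}
A CI statement holds exactly when this relation holds for the corresponding spans.

\subsection{Generic bases}

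Let $V_j$, $j \in J$, be nonzero finite-dimensional subspaces whose sum is direct, and put $V_K = \bigoplus_{k \in K} V_k$. For $K \subseteq J$, let $\Gamma(K)$ be the graph on $J \setminus K$ in which distinct $i$ and $j$ are adjacent when $V_i \ind V_j | V_K$ fails. Choose a basis of each $V_j$, indexed by pairwise disjoint sets $B_j$. The union of these bases is a regular Gaussian. For generic bases, its CI structure can be read from the graphs $\Gamma(K)$.

\begin{lemma}\label{lem:generic}
For generic bases the following holds. Given an elementary statement $\alpha \ind \beta | C$ with $\alpha \in B_i$ and $\beta \in B_j$, put
$$ K = \{ l : B_l \subseteq C \}, \qquad D = \{ l \notin K : B_l \cap C \neq \emptyset \}. $$
Then the statement is true if and only if $i \neq j$ and $\Gamma(K)$ has no $D$-path from $i$ to $j$.
\end{lemma}

\begin{proof}
There are finitely many statements, so we may treat one at a time. Projection onto $V_K^\perp$ is injective on $V_{J \setminus K}$, so we may assume $K = \emptyset$.

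Suppose $i \neq j$ and there is no $D$-path. Then the spaces $V_l$ with $l \in D \cup \{i,j\}$ fall into two mutually orthogonal groups, one containing $V_i$ and the other $V_j$. So the statement holds for all bases.

Conversely, suppose that the minor of the statement vanishes for all bases. It is a polynomial in the basis vectors, so it also vanishes when these are replaced by arbitrary vectors from the same spaces. Hence
\begin{equation}\label{eq:allU}
V_i \ind V_j | U \qquad \text{for all } U = \bigoplus_{l \in D} U_l \text{ with } U_l \subseteq V_l, \ \dim U_l = c_l,
\end{equation}
where $c_l = \#(B_l \cap C)$. Note that $0 < c_l < \dim V_l$.

We show that the condition on $\dim U_l$ can be dropped. Fix $l \in D$, vectors $x \in V_i$ and $x' \in V_j$, and the summands of $U$ other than $U_l$. Let a bar denote projection onto the orthogonal complement of those summands. This projection is injective on $V_l$. Consider the quadratic form $\varphi(w) = \langle \bar x, w \rangle \langle \bar x', w \rangle$ on $\bar V_l$. The equation in \eqref{eq:proj} now reads
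\begin{equation}\label{eq:trace}
\langle \bar x, \bar x' \rangle = \varphi(w_1) + \cdots + \varphi(w_{c_l}),
\end{equation}
where $w_1,\ldots,w_{c_l}$ is an orthonormal basis of $\bar U_l$. It holds for every orthonormal $c_l$-tuple in $\bar V_l$. So any $c_l$ eigenvalues of $\varphi$ have the same sum, and all the eigenvalues are equal. As $\dim \bar V_l \geq 2$, some nonzero $w \in \bar V_l$ is orthogonal to $\bar x$, and then $\varphi(w) = 0$. Thus $\varphi = 0$ and $\langle \bar x, \bar x' \rangle = 0$, and \eqref{eq:trace} holds for $U_l$ of any dimension. Treating each $l \in D$ in turn, we obtain \eqref{eq:allU} for arbitrary subspaces $U_l \subseteq V_l$.

Taking $U = 0$ shows that $i \neq j$. Now pick a generic vector $x_l \in V_l$ for each $l \in D \cup \{i,j\}$. The covariance graph of these vectors is the subgraph of $\Gamma(\emptyset)$ induced on $D \cup \{i,j\}$. Taking each $U_l$ to be $0$ or $\rr x_l$ shows that they satisfy $i \ind j | D'$ for all $D' \subseteq D \setminus \{i,j\}$. By Lemma \ref{lem:path}(2), there is no $D$-path from $i$ to $j$.
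\end{proof}

\subsection{Concealing the path}

Put $m = \lfloor (n-14)/3 \rfloor \geq 2$. We extend the matrices $Q$, $R$ and $P_S$ of Lemmas \ref{lem:QR} and \ref{lem:omit} by five variables in total. Their purpose is to let us separate the three models again in Lemma \ref{lem:notgauss}.

Let $k_1,\ldots,k_{m+3}$ be a Hamiltonian path for $Q$. Adjoin variables $u,u'$, both of variance $\tau$, with $\sigma_{uu'} = 0$ and
$$ \sigma_{u,k_{m+3}} = \sigma_{u',k_1} = 1, \qquad \sigma_{u,k_i} = Q_{k_i,k_{i+1}}\sigma_{u,k_{i+1}}, \qquad \sigma_{u',k_{i+1}} = Q_{k_i,k_{i+1}}\sigma_{u',k_i}. $$
Call the result $Q^+$. Both $u$ and $u'$ are correlated with every $k \in N$, and
\begin{equation}\label{eq:probe}
u \ind k_i | k_{i+1}, \qquad u' \ind k_{i+1} | k_i \qquad (1 \leq i \leq m+2).
\end{equation}
For $i,j,K$ inside $N$ and $T \subseteq \{u,u'\}$, we have $\sigma_{ij|K \cup T} \to \sigma_{ij|K}$ as $\tau \to \infty$. So we may fix $\tau$ large enough that $Q^+$ is positive definite, and that $i \ind j | K \cup T$ holds for $Q^+$ only if $i \ind j | K$ holds for $Q$. Extend $R$ to $R^+$ by variables $v,v'$ in the same way, using a Hamiltonian path for $R$.

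For $S \subseteq [m]$, extend $P_S$ to $P_S^+$ by a variable $z$ of variance $1$ with small generic covariances. Then no statement involving $z$ holds. Indeed, $z \ind i | K$ fails if $z$ is correlated with $i$ alone. If instead $\sigma_{zi} = \sigma_{zj} = \varepsilon$ and the other covariances of $z$ vanish, then $\sigma_{ij|K \cup z} = \sigma_{ij|K} - \varepsilon^2$, which is not identically zero.

Take three independent Gaussian vectors with covariance matrices $P_S^+$, $Q^+$ and $R^+$. Let $J = N \cup \{z,u,u',v,v'\}$, and let $V_j$ be the span of those coordinates of the three vectors that carry the index $j$. Thus $\dim V_j = 3$ for $j \in N$, and $\dim V_j = 1$ otherwise. The total dimension is $3m+14$. If this is less than $n$, add one or two further indices to $J$, whose spaces are lines orthogonal to everything else.

Let $\Gamma_S(K)$ be the graphs of this family of subspaces. Let $\Sigma_S$ be the $n \times n$ covariance matrix obtained from generic bases, with the same index sets $B_j$ for every $S$. When $\dim V_j = 1$, we identify $B_j$ with $j$. Finally, put
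$$ \cg = \bigcup_{S \subseteq [m]} [\![\Sigma_S]\!]. $$

\begin{lemma}\label{lem:almost}
Each statement in $\cg$ holds for all but at most one of the $2^m$ matrices $\Sigma_S$.
\end{lemma}

\begin{proof}
Fix $K \subseteq J$. We claim that $\Gamma_S(K)$ is the same graph for all $S \neq K \cap N$, and that for $S = K \cap N$ it contains that graph.

The three vectors are independent. So $i$ and $j$ are nonadjacent exactly when, in each vector that has both indices, they are independent given the part of $K$ that occurs in that vector. Adjacency can therefore depend on $S$ only if $i,j \in N \cup \{z\}$. If $z \in K \cup \{i,j\}$, such a pair is adjacent for every $S$.

There remains the case $i,j \in N$ and $z \notin K$. If the required independence fails for $Q^+$ or $R^+$, the pair is again adjacent for every $S$. Otherwise $i \ind j | K \cap N$ holds for both $Q$ and $R$, so it is one of the statements listed in Lemma \ref{lem:QR}(2). By Lemma \ref{lem:omit}, it holds for $P_S$ if and only if it belongs to $\cm$ and is not $0 \ind b | S$. This proves the claim.

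Now suppose that $A \ind B | C$ holds for some $\Sigma_{S'}$, and put $K = \{l : B_l \subseteq C\}$. For $S \neq K \cap N$, the graph $\Gamma_S(K)$ is a subgraph of $\Gamma_{S'}(K)$. By Lemma \ref{lem:generic}, every $\alpha \ind \beta | C$ with $\alpha \in A$ and $\beta \in B$ holds for $\Sigma_S$. Hence so does $A \ind B | C$.
\end{proof}

\subsection{Orthogonal decompositions}

The last step is to show that any realization of $\cg$ would split into three independent models of $\cm$.

\begin{lemma}\label{lem:notgauss}
There is no positive definite matrix $\Sigma$ with $[\![\Sigma]\!] = \cg$.
\end{lemma}

\begin{proof}
Suppose there is one, and represent it by vectors. For $k \in N$, let $W_k$ be the three-dimensional span of the vectors indexed by $B_k$, and put $\pi_k = \pi_{W_k}$. We write $z,u,u',v,v'$ for the vectors with these indices.

Statements about whole blocks $B_j$ do not depend on the choice of bases. So the construction of $\cg$ gives the following, for all distinct $k,l \in N$.
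\begin{enumerate}
\item[(a)] Two vectors from different groups $\{z\}$, $\{u,u'\}$, $\{v,v'\}$ are independent marginally, given $W_k$, and given $W_k + W_l$. By \eqref{eq:proj}, their projections onto $W_k$ are orthogonal, and so are their projections onto $W_k + W_l$.
\item[(b)] None of $z,u,u',v,v'$ is orthogonal to $W_k$, and $z \ind W_l | W_k$ fails.
\item[(c)] The statements \eqref{eq:probe} hold with $W_{k_i}$ in place of $k_i$, and likewise for $v,v'$.
\item[(d)] $W_i \ind W_j | W_K$ holds whenever $i \ind j | K$ belongs to $\cm$, but $W_y$ is not orthogonal to $W_1$.
\end{enumerate}
Here each statement that holds is true for some $\Sigma_S$, and each statement that fails is false for every $\Sigma_S$.

By (a) and (b), the vectors $p_k = \pi_k z$, $q_k = \pi_k u$ and $r_k = \pi_k v$ form an orthogonal basis of $W_k$. Again by (a),
\begin{equation}\label{eq:orth}
u,u' \perp p_k,r_k, \qquad v,v' \perp p_k,q_k, \qquad z \perp q_k,r_k.
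\end{equation}
We will show that the families $(p_k)$, $(q_k)$ and $(r_k)$ are mutually orthogonal.

By (c), $\pi_{k_i}u = \pi_{k_i}\pi_{k_{i+1}}u$. The vector $\pi_{k_{i+1}}u$ is nonzero and lies in $W_{k_{i+1}}$, so it is not in $W_{k_i}$. Hence $\|\pi_{k_i}u\|$ is strictly increasing in $i$. In the same way $\|\pi_{k_i}u'\|$ is strictly decreasing. So the ratios $\|\pi_k u\| / \|\pi_k u'\|$, for $k \in N$, are distinct.

Fix $k \neq l$ and put $W = W_k + W_l$, a space of dimension $6$. If $\pi_W u$ and $\pi_W u'$ were proportional, the ratios for $k$ and $l$ would agree. Thus they span a plane $U$. Likewise $\pi_W v$ and $\pi_W v'$ span a plane $U'$, and $U \perp U'$ by (a). Let $H$ be the orthogonal complement of $U + U'$ in $W$. It is a plane, and by \eqref{eq:orth} it has the basis $p_k,p_l$. By (a) it contains $\pi_W z$, so
$$ \pi_W z = \lambda p_k + \mu p_l. $$
If $\mu = 0$, then $\pi_W z \in W_k$, which means $z \ind W_l | W_k$ and contradicts (b). So $\mu \neq 0$. Since $z$ and $p_k$ are both orthogonal to $q_k$ and $r_k$, so is $p_l$. By symmetry, $p_k$ is orthogonal to $q_l$ and $r_l$.

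It follows that $q_k$ and $r_l$ are orthogonal to $H$, so they lie in $U + U'$. By \eqref{eq:orth}, $q_k \perp U'$ and $r_l \perp U$. Hence $q_k \in U$ and $r_l \in U'$, and so $q_k \perp r_l$. The three families are therefore mutually orthogonal.

Consequently the projection of $p_i$ onto $W_K$ equals its projection onto the span of $(p_k)_{k \in K}$, and similarly for the other two families. By (d), each family is a regular Gaussian satisfying $\cm$. Lemma \ref{lem:implies} gives $p_y \perp p_1$, $q_y \perp q_1$ and $r_y \perp r_1$. Thus $W_y \perp W_1$, which contradicts (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disj}]
Consider a valid rule with fewer than $2^m$ premises, all of them in $\cg$. By Lemma \ref{lem:almost}, some $\Sigma_S$ satisfies all the premises. It then satisfies one of the conclusions, and that conclusion belongs to $\cg$. So $\cg$ obeys every valid rule with fewer than $2^m$ premises. By Lemma \ref{lem:notgauss}, a complete characterization must contain a rule that $\cg$ does not obey. That rule has at least $2^m = 2^{\lfloor (n-14)/3 \rfloor}$ premises.

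For the upper bound, let $\mathcal{H}$ be a set of statements that is not of the form $[\![\Sigma]\!]$. By Proposition \ref{prop:upper}, it is implied by a subset $\mathcal{H}'$ with at most $2^n-n-1$ members. Take the rule whose premises are $\mathcal{H}'$ and whose conclusions are all the statements outside $\mathcal{H}$. This rule is valid, and $\mathcal{H}$ does not obey it. As $\mathcal{H}$ varies, these rules form a complete characterization.
\end{proof}

\end{document}
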